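\documentclass[11pt]{article}

\usepackage{geometry,amsmath,amsthm,amssymb,natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cE}{\mathcal{E}}

\title{The optimal constant in an error bound for the normal \\ approximation to the length of a Ewens partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be the length of a Ewens partition of an integer $n\geq2$ with parameter $\theta>0$, and let $\sigma_0^2$ be its variance.
Tsukuda bounded the Kolmogorov distance between the standardized law of $K$ and the normal law by $0.5591$ times an explicit majorant of the Lyapunov fraction.
We show that the smallest constant for which this inequality is true is $C_\circ=0.38648\ldots$, the maximum of an elementary function.
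If $\sigma_0\geq5$, or if $n$ exceeds an absolute constant, then the inequality holds with $C_\circ$ and with the Lyapunov fraction itself, and $C_\circ$ is again optimal.
For all $n\geq 2$ and $\theta>0$, we also determine the distance up to an error of at most $0.36/\sigma_0^3$.
\end{abstract}

\section{Introduction}\label{sec1}
For an integer $n\geq2$ and a real number $\theta>0$, let $K(=K_{n,\theta})$ have the distribution
\[ {\rm P}(K=x)=\frac{\bar s(n,x)\theta^x}{\theta(\theta+1)\cdots(\theta+n-1)}\quad(x=1,\ldots,n), \]
where $\bar s(n,x)$ is the unsigned Stirling number of the first kind.
This is the law of the length of a Ewens partition, and it arose in \cite{Ew} as the law of the number of alleles in a sample.
For fixed $\theta$, the asymptotic normality of $K$ goes back to \cite{Wa}, and Edgeworth expansions were obtained by \cite{KMS}.

\cite{Ts} studied the error of the normal approximation when $\theta$ may grow with $n$.
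To describe his results, put
\[ V(w)=-\log(1-w)-w,\quad B(w)=V(w)-\frac23w^3\quad(0<w<1),\qquad w_T=\frac{n}{n+\theta}, \]
\[ \mu_0={\rm E}[K],\quad \sigma_0^2={\rm var}(K),\quad \mu_T=\theta\log\left(1+\frac n\theta\right),\quad \sigma_T^2=\theta V(w_T). \]
Let $F_{n,\theta}$ and $G_{n,\theta}$ be the distribution functions of $(K-\mu_0)/\sigma_0$ and $(K-\mu_T)/\sigma_T$.
Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\|\cdot\|_\infty$ for the supremum norm.
The variable $n-K$ is distributed as a sum of independent Bernoulli variables with means $p_j=j/(\theta+j)$, $j=1,\ldots,n-1$.
The Lyapunov fraction of this sum is
\[ L_{n,\theta}=\frac1{\sigma_0^3}\sum_{j=1}^{n-1}p_j(1-p_j)\{p_j^2+(1-p_j)^2\}. \]
From the Berry--Esseen inequality of \cite{Ty} and the estimate $L_{n,\theta}\leq\gamma_1$, \citet[Theorem 2.1]{Ts} obtained
\begin{equation}\label{old}
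\|F_{n,\theta}-\Phi\|_\infty\leq C\gamma_1,\qquad
\gamma_1=\frac{\theta B(w_T)+4+w_T}{(\sigma_T^2+w_T/2-1)^{3/2}},
\end{equation}
with $C=0.5591$, provided that $\sigma_T^2+w_T/2>1$.
He also gave lower bounds involving an unspecified constant.

The general bound of \cite{Sh} allows $C=0.5583$ in \eqref{old}.
No argument through the universal Berry--Esseen constant can go below $C_E=(3+\sqrt{10})/(6\sqrt{2\pi})=0.4097\ldots$, by \cite{Es}.
The value $C_E$ is optimal for binomial laws \citep{Sc}, and \cite{HC} showed that it is admissible for sufficiently many identically distributed summands.
Neither of these two results applies to $K$.
For general Bernoulli sums, \cite{MS} recorded a lower bound, which in our notation is $1/(2\sqrt{1+12\sigma_0^2})$.
Asymptotic expansions for such sums were studied by \cite{DPR}, \cite{Mi} and \cite{Ne}.
Explicit remainders of the order of the reciprocal variance lead to constants that approach the optimal one without reaching it; see \cite{ZNC} for the binomial case.

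The purpose of this paper is to find the optimal constant in \eqref{old}, which turns out to be smaller than $C_E$.
We prove that the same constant is optimal with $L_{n,\theta}$ in place of $\gamma_1$ when $\sigma_0\geq5$ or $n$ is large.
Since this second inequality is asymptotically an equality and has no remainder term, its proof must control the sign of the next term.
We do this with a Fourier bound whose term of order $\sigma_0^{-3}$ is negative near the extremal value of $n/\theta$.

\subsection{Constants and asymptotic regimes}\label{ss11}
Define
\begin{equation}\label{defR}
R=\sup_{0<w<1}\frac{3V(w)+|V(w)-w^2|}{6B(w)},\qquad C_\circ=\frac{R}{\sqrt{2\pi}}.
\end{equation}
By Lemma \ref{LemR}, $C_\circ=0.38648\ldots$, and the supremum is attained at a single point $w_\circ=0.5383\ldots$.
Put $c_\circ=w_\circ/(1-w_\circ)\approx1.166$.

Our inequalities are not tied to an asymptotic regime.
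For limit statements we use the regimes of \cite{Ts}, in which $n\to\infty$ and $\theta$ is nondecreasing in $n$:
\begin{itemize}
\item Case A: $n/\theta\to\infty$;
\item Case B: $n/\theta\to c\in(0,\infty)$;
\item Case C1: $n/\theta\to0$ and $n^2/\theta\to\infty$.
\end{itemize}

\section{Main results}\label{sec2}
We state two theorems and two corollaries here, and prove them in Section \ref{sec4}.

\subsection{An upper error bound with the optimal constant}\label{ss21}

\begin{thm}\label{thm1}
(i) For all $n\geq2$ and $\theta>0$,
\[ \|F_{n,\theta}-\Phi\|_\infty\leq C_\circ\,\frac{\theta B(w_T)+3/4}{\sigma_0^3}. \]
In particular, \eqref{old} holds with $C=C_\circ$ whenever $\sigma_T^2+w_T/2>1$.

(ii) If $\sigma_0\geq5$, then
\begin{equation}\label{main}
\|F_{n,\theta}-\Phi\|_\infty<C_\circ L_{n,\theta}.
\end{equation}
Moreover, there is an absolute constant $n_0$ such that \eqref{main} holds for all $n\geq n_0$ and all $\theta>0$.

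(iii) In Case B with $c=c_\circ$,
\[ \lim\frac{\|F_{n,\theta}-\Phi\|_\infty}{\gamma_1}=\lim\frac{\|F_{n,\theta}-\Phi\|_\infty}{L_{n,\theta}}=C_\circ. \]
Hence $C_\circ$ cannot be replaced by a smaller number in (i) or (ii).
\end{thm}

\subsection{Two-sided evaluation of the error}\label{ss22}
Put $\kappa={\rm E}[(K-\mu_0)^3]/\sigma_0^2$, a number in $[-1,1]$.

\begin{thm}\label{thm2}
For all $n\geq2$ and $\theta>0$,
\[ -\frac{0.36}{\sigma_0^3}\leq\|F_{n,\theta}-\Phi\|_\infty-\frac{3+|\kappa|}{6\sqrt{2\pi}\,\sigma_0}\leq\frac{0.22}{\sigma_0^3}. \]
The same inequalities hold with $K$ replaced by any nondegenerate finite sum of independent Bernoulli variables.
\end{thm}

\begin{cor}\label{cor1}
With $w=c/(1+c)$ in Case B,
\[ \|F_{n,\theta}-\Phi\|_\infty\sim
\begin{cases}
2\big/\big(3\sqrt{2\pi\theta\log(n/\theta)}\big)&{\rm (Case\ A)},\\[1mm]
\{3+|1-w^2/V(w)|\}\big/\big(6\sqrt{2\pi\theta V(w)}\big)&{\rm (Case\ B)},\\[1mm]
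2\big/\big(3\sqrt{\pi n^2/\theta}\big)&{\rm (Case\ C1)}.
\end{cases} \]
\end{cor}

The estimates behind Theorem \ref{thm2} also cover the approximate standardization.

\begin{cor}\label{cor2}
Uniformly in $n$ and $\theta$ with $\sigma_0\geq1$,
\[ \|G_{n,\theta}-\Phi\|_\infty=\frac{3+|\kappa-6(\mu_0-\mu_T)|}{6\sqrt{2\pi}\,\sigma_0}+O\left(\frac1{\sigma_0^2}\right). \]
\end{cor}

\begin{rem}
\cite{Ts} left open the decay rate for $G_{n,\theta}$, and the rate for $F_{n,\theta}$ in Case B at the point $c^\star=2.16258\ldots$ where $V(w)=w^2$.
The corollaries give both, with constants.
The order at $c^\star$ already follows from the lower bound in \cite{MS}.
The leading terms have the form found by \cite{Es} for identically distributed summands, and they can also be deduced from the expansions cited in Section \ref{sec1}.
Our contributions are Theorem \ref{thm1} and the explicit remainder of order $\sigma_0^{-3}$ in Theorem \ref{thm2}.
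\end{rem}

\section{Some preliminary results}\label{sec3}
\subsection{Bernoulli sums and an inversion formula}\label{ss31}
In Subsections \ref{ss31}--\ref{ss33}, $S$ is a sum of $J\geq1$ independent Bernoulli variables with arbitrary means $p_j\in(0,1)$.
Let $\mu$ and $\sigma^2$ be its mean and variance, and let $F$ be the distribution function of $(S-\mu)/\sigma$.
Put
\[ d_j=1-2p_j,\quad b_j=1-d_j^2,\quad N=\sum_jb_j=4\sigma^2,\quad m_k=\frac1N\sum_jb_jd_j^k, \]
\[ D=\sqrt{2\pi N}\,\|F-\Phi\|_\infty. \]
Then $m_1^2\leq m_2\leq1$ and ${\rm E}[(S-\mu)^3]=m_1\sigma^2$, and the Lyapunov fraction equals $(1+m_2)/\sqrt N$.

For $u>0$ we always write $s=Nu^2$, and we set
\[ \cE[h]=\sqrt{\frac{2N}\pi}\int_0^\infty h(u)e^{-s/2}du. \]
A condition after a semicolon restricts the range of integration.
Under $\cE$, the variable $s$ is chi-squared with one degree of freedom, so
\begin{equation}\label{mom}
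\cE[s^ke^{ts}]=(2k-1)!!\,(1-2t)^{-k-1/2}\quad(t<1/2,\ k=0,1,\ldots).
\end{equation}

We have ${\rm E}[e^{-2iu(S-\mu)}]=\prod_j(\cos u+id_j\sin u)e^{-id_ju}$.
For $0<u<\pi/2$, define
\[ W=\frac{u}{\sin u}\,e^{iu+s/2}\,{\rm E}[e^{-2iu(S-\mu)}]=re^{i(u+\psi)}, \]
where
\[ r=\frac{ue^{s/2}}{\sin u}\prod_j(1-b_j\sin^2u)^{1/2},\qquad \psi=\sum_j\{\arctan(d_j\tan u)-d_ju\}. \]
For $u\geq\pi/2$, put $W=r=\psi=0$.
Finally, let
\[ u_0=\frac\pi4,\qquad T=\cE\left[\frac{1+r}u;\,u>u_0\right]. \]

Part (i) of the next lemma is a form of the classical lattice inversion formula; compare \cite{Us}.
Taking the modulus under such an integral is the idea behind the inequality of \cite{Tsa}.

\begin{lem}\label{LemInv}
(i) If $k$ is an integer and $x=k-\mu$, then
\begin{equation}\label{inv}
\sqrt{2\pi N}\,\{{\rm P}(S\leq k)-\Phi(x/\sigma)\}=\cE\left[\frac{{\rm Im}\{e^{2ixu}(W-1)\}}u\right].
\end{equation}
(ii) Let $A=A(u)>0$ satisfy $2|\sin\{(u\pm\psi)/2\}|\leq uA$ on $(0,u_0]$ for both signs. Then
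\begin{equation}\label{chord}
D\leq\cE\left[\frac{1+r}2A+\frac{(r-1)^2}{(1+r)u^2A};\,u\leq u_0\right]+T.
\end{equation}
(iii) We have $T\leq1.88/N$. If $N\geq100$, then $T\leq10^{-8}/N$.
\end{lem}

\begin{proof}
(i) For an integer $t$, the integral $\int_0^{\pi/2}\sin((2t+1)u)/\sin u\,du$ equals $\pi/2$ if $t\geq0$ and $-\pi/2$ otherwise.
Putting $t=k-S$ and taking expectations gives
\[ {\rm P}(S\leq k)=\frac12+\frac1\pi\int_0^\infty{\rm Im}(e^{2ixu}W)\,e^{-s/2}\frac{du}u. \]
The same expression with $1$ in place of $W$ equals $\Phi(x/\sigma)$.

(ii) The number $D$ is the supremum of the left side of \eqref{inv} over all $k$ and over the two sums $S$ and $J-S$.
Passing to $J-S$ preserves $r$ and changes the sign of $\psi$.
For $u\leq u_0$, apply
\[ |re^{i\alpha}-1|^2=(1+r)^2\sin^2(\alpha/2)+(r-1)^2\cos^2(\alpha/2) \]
with $\alpha=u\pm\psi$, followed by $\sqrt{X^2+Y^2}\leq X+Y^2/(2X)$ with $X=(1+r)uA/2$ and $Y=r-1$.
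For $u>u_0$, use $|re^{i\alpha}-1|\leq1+r$.

(iii) Let $h(t)=t^{3/2}e^{-t/2}$.
Since $\prod_j(1-b_j\sin^2u)\leq e^{-N\sin^2u}$,
\[ NT\leq\sqrt{\frac2\pi}\left\{\int_{u_0}^\infty\frac{h(Nu^2)}{u^4}du+\int_{u_0}^{\pi/2}\frac{h(N\sin^2u)}{\sin^4u}du\right\}. \]
With $1$ in place of $h$, the right side is $\sqrt{2/\pi}\{1/(3u_0^3)+4/3\}<1.613$.
Now $h\leq h(3)<1.16$ everywhere, and $h(t)<5\cdot10^{-9}$ for $t\geq50$.
\end{proof}

\subsection{Evaluations for the modulus and the argument}\label{ss32}
Put
\[ M=1.801e^{0.103s}-1.621,\qquad \lambda=\frac{3m_2-1}2,\qquad \nu=2m_1-3m_3. \]
Note that $M\geq0.185s$, and that $|\nu|\leq1$ because $|2d-3d^3|\leq1$ on $[-1,1]$.
By \eqref{mom},
\begin{equation}\label{momM}
\cE[sM]\leq0.925,\qquad \cE[s^2M]\leq4.76,\qquad \cE[sM^2]\leq1.57.
\end{equation}

\begin{lem}\label{LemLoc}
Let $0<u\leq u_0$.

(i) We have $-0.101u^2s\leq r-1\leq u^2M$.

(ii) If $m_2\leq1/5$, then $r\leq1+0.18u^2$ and $|\log r-\ell_0|\leq\ell_1$, where
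\[ \ell_0=\frac{u^2}6(1+\lambda s),\qquad \ell_1=u^4\left(\frac s{36}+\frac1{170}\right). \]

(iii) We have $|\psi-m_1us/3|\leq u\varepsilon$, where
\[ \varepsilon=\frac{|\nu|u^2s}{15}+\frac{u^4s}{39}\leq\frac{u^2s}{12}. \]
\end{lem}

\begin{proof}
We use the inequalities of Lemma \ref{LemA2} throughout.
Differentiation shows that
\[ \log r=\log\frac u{\sin u}+\sum_jb_j\zeta(d_j^2),\qquad
\zeta(t)=\int_0^u\left(y-\frac{\tan y}{1+t\tan^2y}\right)dy. \]
The function $\zeta$ is increasing and concave on $[0,1]$, and
\[ \zeta(0)=\frac{u^2}2+\log\cos u\geq-\frac{u^4}{12}-\frac{u^6}{36},\qquad
\frac{u^4}6-\frac{u^6}{45}\leq\zeta(1)=\frac{u^2-\sin^2u}2\leq\frac{u^4}6. \]
Comparing $\zeta$ with its chord and with its tangent at $0$, we get
\begin{equation}\label{zeta}
-\frac{u^6}{36}\leq\zeta(t)-\frac{3t-1}{12}u^4\leq\left(\frac t4-\frac1{45}\right)u^6\quad(0\leq t\leq1).
\end{equation}

(i) First, $r-1\geq\log r\geq N\zeta(0)\geq-0.101u^2s$.
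Next, $u^{-2}\log(u/\sin u)$ is increasing, so
\[ \log r\leq\frac{u^2}{u_0^2}\left(\log\frac{u_0}{\sin u_0}+\frac{u_0^2s}6\right). \]
Convexity of the exponential function gives
\[ r-1\leq\frac{u^2}{u_0^2}\left(\frac{u_0}{\sin u_0}e^{u_0^2s/6}-1\right)\leq u^2M. \]

(ii) Sum \eqref{zeta} at $t=d_j^2$ with the weights $b_j$, and use $m_2/4-1/45\leq1/36$.
This gives the estimate of $\log r$.
It also gives $\sum_jb_j\zeta(d_j^2)\leq Nu^4(-1/30+u^2/36)<0$, whence $r\leq u/\sin u\leq1+0.18u^2$.

(iii) Differentiation shows that
\[ \psi=\sum_jb_j\int_0^u\frac{d_j}{\cot^2y+d_j^2}\,dy. \]
Write $\cot^2y=y^{-2}-2/3+\omega y^2$, where $0\leq\omega\leq1/13$.
For $|d|\leq1$, put $\eta=2/3-d^2-\omega y^2$. Then
\[ \frac d{\cot^2y+d^2}=\frac{dy^2}{1-\eta y^2}=dy^2+\frac{2d-3d^3}3y^4+d\left(\frac{\eta^2}{1-\eta y^2}-\omega\right)y^6. \]
If $\eta\geq0$, then $|d|\eta^2\leq|d|(2/3-d^2)^2\leq0.104$ and $1-\eta y^2\geq0.588$.
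If $\eta<0$, then $\eta^2\leq0.15$ and $1-\eta y^2\geq1$.
So the last term is at most $0.177y^6$ in absolute value.
Integrating and using $0.177/7<1/39$ proves the first inequality.
The second follows from $1/15+u_0^2/39<1/12$.
\end{proof}

\subsection{Two error bounds for Bernoulli sums}\label{ss33}
In this subsection, $a=1+|m_1|s/3$, so that $\cE[a]=1+|m_1|/3$.

\begin{lem}\label{LemTwo}
We have
\[ -\frac{5.2}N-T\leq D-1-\frac{|m_1|}3\leq\frac{2.42}N+T. \]
\end{lem}

\begin{proof}
By Lemma \ref{LemLoc}-(iii), we may take $A=a+u^2s/12$ in \eqref{chord}.
On $(0,u_0]$ we have $1\leq A\leq1+0.385s$.
Considering $r\geq1$ and $r<1$ separately, Lemma \ref{LemLoc}-(i) gives $(r-1)^2/(1+r)\leq u^4M^2/2$.
Thus the integrand in \eqref{chord} is at most
\[ a+\frac sN\left\{\frac s{12}+\frac{M(1+0.385s)}2+\frac{M^2}2\right\}, \]
and \eqref{momM} yields the upper bound.

For the lower bound we may assume $m_1\geq0$, replacing $S$ by $J-S$ if necessary.
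Choose an integer $k$ such that $y=2(k-\mu)+1\in[-1,1]$.
By \eqref{inv},
\[ D\geq\cE\left[\frac{r\sin(yu+\psi)+\sin((1-y)u)}u\right]. \]
Put $\beta=(y+m_1s/3)u$.
For $u\leq u_0$, Lemma \ref{LemLoc} gives
\[ |r\sin(yu+\psi)-\sin\beta|\leq u^3\{M(1+0.385s)+s/12\}. \]
For $u>u_0$, the left side is at most $1+r$.
By \eqref{momM}, replacing $r\sin(yu+\psi)$ with $\sin\beta$ therefore costs at most $3.01/N+T$.

Write $t_+=\max(t,0)$. Since $\sin t\geq t-t_+^3/6$ for every real $t$,
\[ \cE\left[\frac{\sin\beta+\sin((1-y)u)}u\right]\geq\cE[a]-\frac1{6N}\cE\left[s\left\{\left(y+\frac s3\right)_+^3+(1-y)^3\right\}\right]. \]
The last expectation is convex in $y$.
It equals $9+35/9$ at $y=1$ and is at most $8+35/9$ at $y=-1$.
As $(9+35/9)/6<2.15$, the lower bound follows.
\end{proof}

The next lemma retains the gain from a chord being shorter than its arc.
This gain can make the second term negative.

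\begin{lem}\label{LemFine}
Suppose that $N\geq100$, $0\leq m_1\leq2/5$, $m_2\leq1/5$ and $\nu\geq0$.
Then $D\leq1+m_1/3+q/N$, where
\[ q=0.025m_1+0.158m_2+0.625m_1m_2+0.544m_2^2-0.6m_3-0.023. \]
\end{lem}

\begin{proof}
For $t\geq0$, let
\[ \Omega(t)=2\sin\frac{\min(t,\pi)}2,\qquad \Pi(t)=t-\frac{t^3}{24}+\frac{t^5}{1280}. \]
The function $\Omega$ is nondecreasing and $1$-Lipschitz, and it majorizes $2|\sin(t/2)|$.
Taylor's formula and $\Pi'(t)=(1-t^2/16)^2\geq0$ give $t-t^3/24\leq\Omega(t)\leq\min\{t,\Pi(t)\}$.

Let $u\leq u_0$.
Since $|u\pm\psi|\leq ua+u\varepsilon$, we may take $A=\Omega(ua)/u+\varepsilon$ in \eqref{chord}. It satisfies
\[ A\geq\frac{\Omega(u)}u\geq0.974,\qquad -\frac{u^2a^3}{24}\leq A-a\leq\frac{u^2s}{12}. \]
With $\ell=\log r$, the integrand in \eqref{chord} equals
\[ A+\frac{(r-1)a}2+\frac{(r-1)(A-a)}2+\frac{(1+r)\tanh^2(\ell/2)}{u^2A}. \]
By Lemma \ref{LemLoc}, $-0.101u^2s\leq r-1\leq0.18u^2$.
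In particular $\ell\leq0.106$, so that $r-1\leq\ell+0.52\ell^2$, and $(1+r)/(4A)\leq0.542$.
Also $\ell\leq\ell_0+\ell_1$ and $\ell^2\leq Z$, where $Z=\frac{16}{15}\ell_0^2+16\ell_1^2$.
Hence the integrand is at most $I_1+I_2+I_3$, where
\begin{align*}
I_1&=a-\frac{u^2a^3}{24}+\frac{\nu u^2s}{15}+\frac{a\ell_0}2,\\
I_2&=\frac{u^4a^5}{1280}+\frac{u^4s}{39}+\frac{a\ell_1}2+0.26aZ+u^4s(0.0075+0.00211a^3),\\
I_3&=0.542\,Z/u^2.
\end{align*}

These are polynomials in $s$, and we integrate them over all $u>0$ by \eqref{mom}.
Direct calculation gives
\[ \cE[I_1]=1+\frac{m_1}3+\frac1N\left\{\frac{9m_2+15m_1m_2-2-6m_1-5m_1^2-35m_1^3/9}{24}+\frac\nu5\right\}. \]
Since $a\leq1+2s/15$, the values of $\cE[as^k]$ for $k=2,\ldots,6$ are at most $5$, $29$, $231$, $2331$ and $28413$.
Likewise $\cE[s^2a^5]\leq76.2$ and $\cE[s^3a^3]\leq132.1$.
Using $-1/2\leq\lambda\leq-1/5$, we further obtain
\[ \cE[a\ell_0^2]\leq\frac{5+58\lambda+231\lambda^2}{36N^2}\leq\frac{15}{16N^2},\qquad \cE[a\ell_1^2]\leq\frac{23}{N^4}, \]
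\[ \cE[\ell_0^2/u^2]=\frac{1+6\lambda+15\lambda^2}{36N},\qquad \cE[\ell_1^2/u^2]\leq\frac{0.77}{N^3}. \]
As $N\geq100$, it follows, term by term, that
\[ N\cE[I_2]\leq\frac{0.06+0.39+0.42+0.27+0.40}N\leq0.0154, \]
\[ N\cE[I_3]\leq0.0161\left(\frac74-\frac{27}2m_2+\frac{135}4m_2^2\right)+0.0007. \]

It remains to account for the range $u>u_0$, where $s>61$.
Because $\Pi(ua)\geq0$ and $\lambda\geq-1/2$, we have $I_1+I_2+I_3\geq-as^2/(24N)$.
So including this range lowers the integral by at most $\cE[as^6]/(24\cdot61^4N)<0.00009/N$.
Together with $T\leq10^{-8}/N$, this gives
\[ D\leq\cE[I_1+I_2+I_3]+\frac{0.0001}N. \]
Insert the bounds above and $\nu=2m_1-3m_3$, and use $5t^2+35t^3/9\geq3t-0.379$ $(t\geq0)$ at $t=m_1$.
This yields the assertion.
\end{proof}

\subsection{Evaluations for moments of the Ewens distribution}\label{ss34}
From now on $S=n-K$, so that $J=n-1$, $p_j=j/(\theta+j)$, $N=4\sigma_0^2$ and $m_1=-\kappa$.
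The continuous counterpart of $m_k$ is the weighted average
\[ \bar m_k(w)=\frac1{V(w)}\int_0^w(1-2p)^k\frac p{1-p}\,dp. \]
We have $\bar m_0=1$ and
\begin{equation}\label{mbar}
\bar m_1=\frac{w^2}{V(w)}-1,\quad \bar m_2=1-\frac{4w^3}{3V(w)},\quad \bar m_3=\bar m_1-(1-\bar m_2)\left(1-\frac{3w}2\right).
\end{equation}

\begin{lem}\label{LemSum}
(i) For both signs,
\[ |\sigma_0^2-\sigma_T^2|\leq\frac14,\qquad \left|\sigma_0^2(3\pm m_1)-\sigma_T^2\{3\pm\bar m_1(w_T)\}\right|\leq1,\qquad N(1-m_2)\leq\frac{16\theta}3+1. \]
(ii) Let $w=(n-1/2)/(\theta+n-1/2)$ and $e_k=Nm_k-4\theta V(w)\bar m_k(w)$. Then
\[ \left|e_k+\frac1{3\theta}\right|\leq\frac1{6\theta}+\frac{126}{\theta^3},\qquad |m_k-\bar m_k(w)|\leq\frac{|e_k|+|e_0|}N\quad(k=0,1,2,3). \]
\end{lem}

\begin{proof}
Put $d=(1-x)/(1+x)$ and $f_k(x)=(1-d^2)d^k$.
Then $Nm_k=\sum_{j=0}^{n-1}f_k(j/\theta)$.
The substitution $p=x/(1+x)$ shows that $\int_0^cf_k(x)dx$ is the value of $4V\bar m_k$ at $c/(1+c)$.

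(i) The functions $(1-d^2)/4$, $(1-d^2)(3\pm d)/4$ and $(1-d^2)^2$ are log-concave in $d$, hence unimodal in $x$.
They are bounded by $1/4$, $1$ and $1$, respectively, and the last has integral $16/3$ over $x>0$.
Apply Lemma \ref{LemA1}.

(ii) Apply the Euler--Maclaurin formula of order four on $[0,n-1/2]$, and put $c=(n-1/2)/\theta$.
At a half-integer, the first three periodic Bernoulli functions take the values $0$, $-1/12$ and $0$.
The fourth is everywhere bounded by $1/30$ in absolute value.
Since $f_k(0)=0$, we get
\[ \left|e_k+\frac{f_k'(0)}{12\theta}+\frac{f_k'(c)}{24\theta}\right|\leq\frac1{720\theta^3}\left\{|f_k'''(0)|+|f_k'''(c)|+\int_0^c|f_k^{(4)}(x)|dx\right\}. \]
Here $f_k'(0)=4$.
Also $|f_k'|\leq4$, because $|d'(x)|\leq2$ and the derivative of $d^k-d^{k+2}$ is bounded by $2$ on $[-1,1]$.

With $v=1/(1+x)$, we have $f_k=4v(1-v)(2v-1)^k$.
This polynomial in $v$ has degree at most $5$, and the absolute values of its coefficients sum to at most $216$.
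For the monomial $v^i$, the expression in braces equals $2i(i+1)(i+2)\leq420$.
As $216\cdot420/720=126$, the first inequality follows.
The second follows from $N(m_k-\bar m_k)=e_k-\bar m_ke_0$.
\end{proof}

By \eqref{mbar}, the ratio in \eqref{defR} is $\max(Q_+,Q_-)$, where $Q_\pm=(1\pm\bar m_1/3)/(1+\bar m_2)$.
Define
\[ \bar H(w)=R\{1+\bar m_2(w)\}-1-\frac{\bar m_1(w)}3\geq0. \]

\begin{lem}\label{LemR}
(i) We have $Q_-\leq14/15$ on $(0,1)$.

(ii) We have $0.968764<R<0.968783$.
The supremum in \eqref{defR} is attained at a single point $w_\circ\in(0.5383,0.5384)$, and $\bar H(w_\circ)=0$.

(iii) The functions $\bar m_1$ and $\bar m_3$ are decreasing.
On a closed interval, $\bar m_2$ is largest at an endpoint.
The function $\bar H$ is nonincreasing on $(0,w_\circ]$ and nondecreasing on $[w_\circ,1)$.
\end{lem}

\begin{proof}
(i) The claim is equivalent to $24V(w)+15w^2-56w^3\geq0$.
This function vanishes at $0$ and has derivative $6w(3-7w)(3-4w)/(1-w)$.
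At its only interior local minimum, $w=3/4$, it exceeds $0.08$.

(ii) For $2/3<t<1$, the sign of $Q_+(w)-t$ is that of
\[ \int_0^w\left[1+\frac{1-2p}3-t\{1+(1-2p)^2\}\right]\frac p{1-p}\,dp. \]
The bracket is concave in $p$, negative at $0$ and $1$, and positive at $1/2$.
So the only local maximum of the integral in $(0,1)$ is at the root $w_t>1/2$ of
\[ t=\frac{2-w}{3(1-2w+2w^2)}, \]
and $w_t$ decreases with $t$.
The values $w_t=0.5383$ and $w_t=0.5384$ correspond to $t=0.968782\ldots$ and $t=0.968686\ldots$.
Moreover, $0.968764<Q_+(0.5383)<0.968766$.
Hence the integral is negative on $(0,1)$ for $t=0.968782\ldots$.
Together with (i), this proves the bounds on $R$.
The limits of $Q_+$ at $0$ and $1$ are $2/3$ and $1/3$, so the supremum is attained, necessarily at $w_R\in(0.5383,0.5384)$.

(iii) An average over $[0,w]$ of a decreasing function decreases with $w$.
If $\chi$ is convex, then the signs of $\chi-t$ form a subsequence of $+,-,+$.
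The set of $w>0$ with $\int_0^w\{\chi(p)-t\}p/(1-p)\,dp\leq0$ is therefore an interval.
Both $\bar m_2$ and $\bar H$ are averages of convex functions, so their sublevel sets are intervals.
Since $\bar H$ is smallest at $w_\circ$, the claims follow.
\end{proof}

We shall need the following values, computed from \eqref{mbar} and rounded to five decimals.
The last column is a lower bound for $\bar H$, obtained from $R>0.96876$.
\begin{equation}\label{table}
\begin{array}{c|ccccc}
w&V&\bar m_1&\bar m_2&\bar m_3&\bar H\geq\\ \hline
0.43&0.13212&0.39950&0.19762&0.11465&0.02704\\
0.50&0.19315&0.29435&0.13710&0.07862&0.00345\\
0.53&0.22502&0.24832&0.11785&0.06748&0.00015\\
0.55&0.24851&0.21727&0.10734&0.06105&0.00032\\
0.65&0.39982&0.05672&0.08418&0.03382&0.03139
\end{array}
\end{equation}

\section{Proofs of the results in Section \ref{sec2}}\label{sec4}
Lemmas \ref{LemInv}-(iii) and \ref{LemTwo} show that every nondegenerate Bernoulli sum satisfies
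\begin{equation}\label{two}
-\frac{7.1}N\leq D-1-\frac{|m_1|}3\leq\frac{4.3}N.
\end{equation}

\subsection{Proof of the result in Subsection \ref{ss21}}

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) By Lemma \ref{LemSum}-(i) and \eqref{defR}, $\sigma_0^2(3+|m_1|)\leq6R\theta B(w_T)+1$.
Hence \eqref{two} gives
\[ \sigma_0^3\|F_{n,\theta}-\Phi\|_\infty\leq\frac1{\sqrt{2\pi}}\left\{R\theta B(w_T)+\frac16+\frac{4.3}8\right\}\leq C_\circ\left\{\theta B(w_T)+\frac34\right\}. \]
Since $\sigma_0^2\geq\sigma_T^2-1/4>\sigma_T^2+w_T/2-1$, this implies \eqref{old} with $C=C_\circ$.

(ii) Inequality \eqref{main} says that $D<R(1+m_2)$. Put
\[ H=R(1+m_2)-1-\frac{|m_1|}3, \]
and let $w$ and $e_k$ be as in Lemma \ref{LemSum}-(ii).
In Steps 1 and 2 we assume $\sigma_0\geq5$, that is, $N\geq100$.

\emph{Step 1: reduction to $w\in[0.43,0.65]$.}
By Lemmas \ref{LemInv}-(iii) and \ref{LemTwo}, \eqref{main} holds if $H\geq0.0243$.
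If $m_2\geq1/4$, then $|m_1|\leq\sqrt{m_2}$ gives $H\geq5R/4-7/6>0.044$.
So assume $m_2<1/4$.

Lemma \ref{LemSum}-(i) now gives $16\theta/3+1>75$, whence $\theta>13.8$.
By Lemma \ref{LemSum}-(ii), $|e_k|\leq0.085$ and $|m_k-\bar m_k(w)|\leq0.0017$.
Using Lemma \ref{LemR}-(i) when $\bar m_1(w)<0$, we obtain
\[ H\geq\min\{\bar H(w),\,R-14/15\}-0.0023. \]
If $w\notin[0.43,0.65]$, then $\bar H(w)\geq0.027$ by Lemma \ref{LemR}-(iii) and \eqref{table}.
As $R-14/15>0.035$, this gives $H\geq0.0247$, which suffices.

\emph{Step 2: the case $m_2<1/4$ and $w\in[0.43,0.65]$.}
Here $4\theta V(w)=N-e_0\geq99.9$ and $V(w)\leq0.4$, so $\theta\geq62$.
Applying Lemma \ref{LemSum}-(ii) again, we get
\begin{equation}\label{close}
\left|e_k+\frac1{3\theta}\right|\leq\frac{0.2}\theta,\qquad |m_k-\bar m_k(w)|\leq0.0002.
\end{equation}
By Lemma \ref{LemR}-(iii) and \eqref{table}, $0<m_1<2/5$ and $m_2<1/5$.

To check $\nu\geq0$, note that the derivative of $V\cdot(2\bar m_1-3\bar m_3)$ has the sign of $1-2w$ on $[0.43,0.65]$.
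This function is thus smallest at an endpoint, and by \eqref{table} it exceeds $0.0047$.
Hence $\nu\geq0.0047/0.4-0.001>0$.
Lemma \ref{LemFine} therefore applies, and it is enough to show that $q<NH$.

By \eqref{close} and $1/\theta\leq4V(w)/99.9$,
\begin{align*}
NH&=4\theta V(w)\bar H(w)+(R-1)e_0-\frac{e_1}3+Re_2\\
&\geq99.9\bar H(w)-\frac1\theta\left(\frac{2R-4/3}3+\frac43\cdot0.2\right)
\geq99.9\bar H(w)-0.019V(w).
\end{align*}
The polynomial $q$ increases with $m_1,m_2\geq0$ and decreases with $m_3$.
Thus Lemma \ref{LemR}-(iii), \eqref{table} and \eqref{close} give the following bounds, where the third row uses only $\bar H\geq0$.
\[
\begin{array}{c|ccc|rr}
w&m_1\leq&m_2\leq&m_3\geq&q\leq&NH\geq\\ \hline
{[0.43,0.50]}&0.3998&0.1979&0.0784&0.043&0.340\\
{[0.50,0.53]}&0.2946&0.1374&0.0672&0.002&0.010\\
{[0.53,0.55]}&0.2486&0.1181&0.0608&-0.008&-0.005\\
{[0.55,0.65]}&0.2175&0.1076&0.0336&0.001&0.024
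\end{array}
\]
In every row $q<NH$. This proves \eqref{main} for $\sigma_0\geq5$.

\emph{Step 3: large $n$.}
Suppose that \eqref{main} fails along a sequence of pairs $(n,\theta)$ with $n\to\infty$.
Then $\sigma_0<5$.
Also $1\geq C_\circ L_{n,\theta}\geq C_\circ/(2\sigma_0)$, so we may assume that $\sigma_0^2\to\Lambda\in(0,25]$.

By Lemma \ref{LemSum}-(i), $\theta V(w_T)$ is bounded.
This is impossible if both $\theta$ and $n/\theta$ stay away from $0$.
Along a subsequence, therefore, either $\theta\to0$ or $n/\theta\to0$.
In the first case $\max_j(1-p_j)\to0$, and in the second $\max_jp_j\to0$.
Accordingly, $K-1$ or $n-K$ converges in total variation to the Poisson law with mean $\Lambda$, and its mean and variance tend to $\Lambda$.
By Lemma \ref{LemP},
\[ \limsup\|F_{n,\theta}-\Phi\|_\infty\leq0.3051/\sqrt\Lambda. \]
In both cases $m_2\to1$, so $L_{n,\theta}\to1/\sqrt\Lambda$.
As $0.3051<C_\circ$, this is a contradiction.

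(iii) In Case B with $c=c_\circ$, Lemma \ref{LemSum} gives $\sigma_0^2\sim\theta V(w_\circ)\to\infty$ and $m_k\to\bar m_k(w_\circ)$.
By \eqref{two}, $D/(1+m_2)\to R$, that is, $\|F_{n,\theta}-\Phi\|_\infty/L_{n,\theta}\to C_\circ$.
Finally, $L_{n,\theta}$, $\gamma_1$ and $\{\theta B(w_T)+3/4\}/\sigma_0^3$ are all asymptotic to $\theta^{-1/2}B(w_\circ)/V(w_\circ)^{3/2}$.
\end{proof}

\subsection{Proofs of the results in Subsection \ref{ss22}}

\begin{proof}[Proof of Theorem \ref{thm2}]
Divide \eqref{two} by $\sqrt{2\pi N}=2\sqrt{2\pi}\,\sigma_0$, and use $8\sqrt{2\pi}>20$.
For a general Bernoulli sum the argument is the same, after constant summands are discarded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
In the three cases, $\sigma_T^2$ is asymptotic to $\theta\log(n/\theta)$, $\theta V(w)$ and $n^2/(2\theta)$, respectively, and it tends to infinity.
By Lemma \ref{LemSum}-(i), $\sigma_0\sim\sigma_T$ and $\kappa=1-w_T^2/V(w_T)+o(1)$.
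So $\kappa$ tends to $1$, $1-w^2/V(w)$ and $-1$, respectively.
Now apply Theorem \ref{thm2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For any Bernoulli sum and $u\leq u_0$, Lemma \ref{LemLoc} gives
\[ \left|W-1-iu\left(1+\frac{m_1s}3\right)\right|\leq u^2\left\{M+\frac{(1+0.385s)^2}2+\frac s{12}\right\}. \]
On the range $u>u_0$, we have $T+\cE[a;u>u_0]=O(1/N)$.
Hence, for $N\geq4$ and with $z=x/\sigma$, the right side of \eqref{inv} equals
\[ \cE\left[\left(1+\frac{m_1s}3\right)\cos(z\sqrt s)\right]+O(N^{-1/2})=e^{-z^2/2}\left\{1+\frac{m_1(1-z^2)}3\right\}+O(N^{-1/2}). \]
We apply this to $K-1$ and to $n-K$.

Put $z=(k-\mu_0)/\sigma_0$ and $\delta=\mu_0-\mu_T$.
Lemma \ref{LemA1} with $h(t)=\theta/(\theta+t)$ gives $|\delta|\leq1$.
Since also $|\sigma_0^2-\sigma_T^2|\leq1/4$, the point $z'=(k-\mu_T)/\sigma_T$ satisfies
\[ \Phi(z')=\Phi(z)+\frac{\delta\phi(z)}{\sigma_0}+O(\sigma_0^{-2}). \]
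Thus, uniformly in the integer $k$, the larger of ${\rm P}(K\leq k)-\Phi(z')$ and $\Phi(z')-{\rm P}(K<k)$ equals
\[ \frac{\phi(z)}{6\sigma_0}\{3+|\kappa(1-z^2)-6\delta|\}+O(\sigma_0^{-2}). \]
The first term is largest at $z=0$, because $|\kappa|\leq1$ and $(t+z^2)e^{-z^2/2}\leq t$ for $t\geq2$.
Some integer $k$ has $|z|\leq1/\sigma_0$, so this largest value is attained up to $O(\sigma_0^{-2})$.
\end{proof}

\section{Concluding remarks}
The optimal constant in \eqref{old} is $C_\circ$, and it is approached when $n/\theta\to c_\circ\approx1.166$.
For the stronger inequality \eqref{main}, our proof does not cover the pairs with both $\sigma_0<5$ and $n<n_0$, and it does not give a numerical value of $n_0$.
Theorems \ref{thm1}-(i) and \ref{thm2} remain valid for those pairs.
Whether \eqref{main} holds for them too is left open.

\appendix
\section{Some elementary evaluations}

\begin{lem}\label{LemA1}
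If $h$ is nonnegative and unimodal on $[0,\infty)$, then
\[ \left|\sum_{j=0}^{n-1}h(j)-\int_0^nh(t)dt\right|\leq\sup h. \]
\end{lem}

\begin{proof}
The difference $h(j)-\int_j^{j+1}h(t)dt$ is at most the total decrease of $h$ on $[j,j+1]$, and at least minus its total increase there.
On $[0,\infty)$, the total increase and the total decrease are each at most $\sup h$.
\end{proof}

\begin{lem}\label{LemA2}
For $0<u\leq\pi/4$,
\[ 0\leq\log\frac u{\sin u}-\frac{u^2}6\leq\frac{u^4}{170},\qquad 0\leq\frac u{\sin u}-1\leq0.18u^2, \]
\[ \frac{u^6}{45}\leq-\log\cos u-\frac{u^2}2-\frac{u^4}{12}\leq\frac{u^6}{36}, \]
\[ 0\leq\int_0^u\tan^3y\,dy-\frac{u^4}4\leq\frac{u^6}4,\qquad 0\leq\cot^2u-\frac1{u^2}+\frac23\leq\frac{u^2}{13}. \]
\end{lem}

\begin{proof}
Each middle expression has a power series with nonnegative coefficients, beginning with the power of $u$ shown on its right.
The third series begins with $u^6/45$.
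This gives the lower bounds.
After division by that power, each expression is increasing.
At $u=\pi/4$ the five quotients are less than $0.00579$, $0.1796$, $0.0275$, $0.2485$ and $0.074$, respectively.
\end{proof}

\section{An error bound for the Poisson distribution}
The following is the case of constant summands in the Berry--Esseen inequality for Poisson random sums.
It is used only in Step 3 of the proof of Theorem \ref{thm1}-(ii).

\begin{lem}[\cite{KS}]\label{LemP}
If $Y$ has the Poisson distribution with mean $\Lambda>0$, then
\[ \sup_{x\in\mathbb R}\left|{\rm P}\left(\frac{Y-\Lambda}{\sqrt\Lambda}\leq x\right)-\Phi(x)\right|\leq\frac{0.3051}{\sqrt\Lambda}. \]
\end{lem}

\end{document}
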